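# Almost Global Convergence of CLF-CBF Quadratic Programs on Compact Safety Sets by Time Variation of the Barrier Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program that combines a control Lyapunov function (CLF) with an independently designed control barrier function (CBF) can have undesired attractors. We ask whether they can be removed by making the barrier time-varying, with the CLF, the nominal controller and the cost unchanged. The setting is a smooth control-affine system with unconstrained inputs and an input matrix of full column rank, on a compact safety set whose boundary satisfies the CBF condition strictly. Fix a neighborhood of the boundary, away from the goal, in which the nominal controller may be overridden. We prove that a time-varying CBF giving safety, local asymptotic stability and almost global convergence exists if and only if almost every safe state can be steered safely to the goal by open-loop interventions in that neighborhood. If every interior state can be so steered, the CBF can be taken periodic. For fully actuated systems and connected safety sets this condition always holds. Moreover, a single CBF, built from the safety set alone and acting in an arbitrarily thin boundary layer, then works for every such plant, every goal outside the layer, every radially unbounded CLF and every compatible nominal controller. In dimension at least two, no static CBF has this property. The results are existence theorems and provide no a priori input bound.

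**Keywords:** Control barrier functions; Time-varying feedback; Almost global stability; Nonlinear analysis

## 1. Introduction

Control barrier functions turn a safety requirement into an affine constraint on the input. Together with a control Lyapunov function they define a quadratic program (QP) whose solution is used as feedback [1]. The design is attractive because the two functions can be chosen separately. The price is that they may conflict, and the closed loop may then have asymptotically stable equilibria other than the goal [2].

Tan and Dimarogonas [3] located these equilibria and proposed a modified QP, centered at a nominal controller that satisfies the CLF condition. It has no undesired interior equilibria and makes the goal locally asymptotically stable. Boundary equilibria remain, and other attractors are not excluded. They left open whether hybrid control or a time-varying CBF can provide safety together with (almost) global convergence. Limit cycles and chaotic attractors of safety filters have since been reported [4,5]. It is also known that replacing a static CBF by another one for the same set changes neither the undesired equilibria nor their stability [6].

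Several remedies have been studied. Compatibility conditions give guaranteed regions of attraction and combined certificates [7–9], but strictly compatible pairs do not exist around bounded obstacles [8]. Other methods reshape a quadratic CLF online [10], add circulation or auxiliary constraints [11,12], or introduce logic variables [13]. Navigation functions [14] give almost global convergence for fully actuated systems, using one function adapted to both the goal and the obstacles. Time-varying CBFs are commonly used to encode timed tasks [15]. To the best of our knowledge, it has not been determined what time variation of the barrier alone can achieve.

In this paper we answer the time-varying part of the question in [3], for smooth data, unconstrained inputs and compact safety sets (Assumption 1). We prescribe a neighborhood $\Omega$ of the boundary, outside which the nominal controller must be applied.

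- An almost globally convergent time-varying CBF exists exactly when almost every safe state can be steered to the goal by interventions in $\Omega$ (Theorem 2).
- If every interior state can be so steered, the CBF can be periodic, and the volume of initial states that have not reached a neighborhood of the goal decays exponentially (Theorem 1).
- For a connected safety set, one CBF works at once for all fully actuated plants, goals outside $\overline\Omega$, CLFs, nominal controllers and slack penalties (Theorem 3 and Corollary 2).

The last result shows that, under full actuation, the conflict is not inherent in modular design. With a static barrier in dimension at least two, on the other hand, some CLF always produces a stable undesired equilibrium (Corollary 1).

The new tool is Lemma 3: short pulses in the barrier make the unchanged QP reproduce any smooth feedback correction supported in the interior of $\Omega$, with an error that is small in Lipschitz norm. We combine it with known ideas. These are density functions and their blending [16,17], occupation measures [18], averaging [19], boundary following [20], and search through a countable family of controllers [21]. Flattening a barrier away from the boundary is taken from [22].

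## 2. Preliminary

*Notation.* Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean norm, $a_+=\max(a,0)$, and $\operatorname{vol}$ for Lebesgue measure. For a map $Z$ on $\mathbb R^n$, $\|Z\|$ is the sum of its supremum norm and its Lipschitz constant. Lie derivatives are taken in $x$.

Consider the system and safety set
$$\dot x=f(x)+g(x)u,\qquad \mathcal C=\{x\in\mathbb R^n:h(x)\ge0\},\qquad u\in\mathbb R^m. \tag{1}$$
Let $u_{nom}$ be a nominal controller, $V$ a CLF and $\gamma$ a class $\mathcal K$ function. Put
$$\bar f=f+gu_{nom},\qquad \ell=L_gV^\top,\qquad F_V=L_{\bar f}V+\gamma(V).$$
The following is assumed throughout.

**Assumption 1.** The functions $f,g,h,u_{nom},V,\gamma$ are smooth, and:

1. $\mathcal C$ is compact and $g$ has rank $m$ on $\mathcal C$;
2. if $h(x)=0$ and $L_gh(x)=0$, then $L_fh(x)>0$;
3. $V$ is radially unbounded and positive definite with respect to a goal $x_g\in\operatorname{Int}\mathcal C$, and $F_V\le0$ on $\mathbb R^n$.

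Item 2 holds for every CBF satisfying the Lipschitz condition of [3, Proposition 4]. It implies $\nabla h\ne0$ on $\partial\mathcal C=\{h=0\}$. The system is *fully actuated* if $m=n$.

**Definition 1 (Time-varying CBF).** A smooth function $b:[0,\infty)\times\mathbb R^n\to\mathbb R$, with a locally Lipschitz extended class $\mathcal K$ function $\alpha$, is a *time-varying CBF* if $\mathcal C(t):=\{b(t,\cdot)\ge0\}\subset\mathcal C$ for all $t$, $b(0,\cdot)>0$ on $\operatorname{Int}\mathcal C$, and
$$x\in\mathcal C(t),\quad L_gb(t,x)=0\quad\Longrightarrow\quad \partial_tb+L_fb+\alpha(b)>0. \tag{2}$$

In particular $\mathcal C(0)=\mathcal C$, so no safe initial state is given up.

### 2.1 Quadratic program formulation

We use the program of [3] with $b$ in place of $h$. The input is $u=u_{nom}+v^\star$, where $v^\star$ solves
$$\begin{aligned}\min_{v,\delta}\ &\tfrac12|v|^2+\tfrac12p\delta^2\\ \text{s.t. }\ &F_V+\ell^\top v\le\delta, &&\text{(CLF)}\\ &\partial_tb+L_{\bar f}b+L_gb\,v+\alpha(b)\ge0. &&\text{(CBF)}\end{aligned}\tag{3}$$
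We allow every $p\ge0$. The value $p=0$ gives the usual safety filter. The closed-loop transition map is denoted by $\Phi_{t,t_0}$.

The tuple $\theta=(f,g,u_{nom},V,\gamma,p)$ is called a *problem*. Closeness of problems refers to convergence of $p$ and uniform convergence of all derivatives on compact sets. The function $h$ stays fixed.

### 2.2 Intervention region

Fix a relatively open set $\Omega\subset\mathcal C$ with $\partial\mathcal C\subset\Omega$ and $x_g\notin\overline\Omega$. A *target set* is a set $\mathcal U=\{x\in\mathcal C:V(x)<c\}$ with $0<c<\min_{\overline\Omega}V$. We fix one.

**Definition 2.** A time-varying CBF *acts in $\Omega$* if the closure of $\{(t,x):x\in\mathcal C(t),\ v^\star(t,x)\ne0\}$ lies in $[0,\infty)\times\Omega$. It is *almost globally convergent* if, for every $t_0\ge0$, $\Phi_{t,t_0}(x)\to x_g$ for almost every $x\in\mathcal C(t_0)$.

If $b$ acts in $\Omega$, the closed loop is nominal in $\mathcal U$. Hence $\mathcal U$ is forward invariant, all its points converge to $x_g$, and $x_g$ is uniformly asymptotically stable.

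**Definition 3.** A state $x_0\in\operatorname{Int}\mathcal C$ is *steerable* if, for some piecewise continuous $v:[0,T]\to\mathbb R^m$, the solution of $\dot x=\bar f+gv$ from $x_0$ stays in $\operatorname{Int}\mathcal C$, ends in $\mathcal U$, and satisfies $x(t)\in\Omega$ for all $t$ in the closed support of $v$.

The set $\mathcal R$ of steerable states is open, because the same input works for nearby initial states. It does not depend on the choice of target set.

## 3. Closed-loop system behavior

### 3.1 Explicit solution to the quadratic program

Write the CBF constraint as $q^\top v\ge\beta$, where $q=L_gb^\top$ and $\beta=-(\partial_tb+L_{\bar f}b+\alpha(b))$. Condition (2) says that $(q,\beta)$ belongs to the open set
$$\mathcal D=\{(q,\beta):q\neq0\text{ or }\beta<0\}.$$
For $q\ne0$ put
$$y=\frac q{|q|^2},\qquad \ell^\perp=\ell-(\ell^\top y)q,\qquad z=\frac{p\,\ell^\perp}{1+p|\ell^\perp|^2}.$$
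The first part below is a compact form of [3, Theorem 1] for $F_V\le0$.

**Proposition 1.** *Let $b$ be a time-varying CBF.*

1. *We have $v^\star=0$ if $\beta\le0$. Whenever $q\ne0$,*
$$v^\star=\beta_+y-(F_V+\beta_+\ell^\top y)_+\,z. \tag{4}$$
2. *Solutions from $\mathcal C(t_0)$ are unique, exist for all $t\ge t_0$ and stay in $\mathcal C(t)$. If $b$ is initially positive, it stays positive.*
3. *For every $T$ there is $D>0$ such that*
$$\operatorname{vol}\Phi_{t,t_0}(A)\ge D\operatorname{vol}A \tag{5}$$
*for $0\le t_0\le t\le T$ and measurable $A\subset\mathcal C(t_0)$. For fixed $b$ and $\alpha$, the constant $D$ depends only on $T$, bounds on $p$ and on the $C^2$ norms of $f,g,u_{nom},V,\gamma\circ V$ on a ball containing $\mathcal C$, and a compact subset of $\mathcal D$ containing the values of $(q,\beta)$.*

*Proof.* Eliminating $\delta$, we minimize
$$J(v)=\tfrac12|v|^2+\tfrac p2(F_V+\ell^\top v)_+^2$$
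subject to $q^\top v\ge\beta$. Since $F_V\le0$, the unconstrained minimizer is $0$. This settles the case $\beta\le0$.

If $\beta>0$, the constraint is active, so $v=\beta y+v'$ with $v'\perp q$. Stationarity in $v'$ gives $v'=-\mu\ell^\perp$, with $\mu=p(F_V+\beta\ell^\top y-\mu|\ell^\perp|^2)_+$. Solving for $\mu$ gives (4).

Thus $v^\star$ is a locally Lipschitz function of $(q,\beta)\in\mathcal D$, $\ell$, $F_V\le0$ and $p\geq 0$. The closed-loop field is therefore locally Lipschitz near $\{b\ge0\}$. Along solutions $\dot b\ge-\alpha(b)$, so part 2 follows from the comparison lemma and compactness of $\mathcal C$.

On the compact set $\{t\le T,\ b\ge0\}$ the field has a Lipschitz constant $L$ depending only on the listed quantities. By Gronwall's inequality the inverse of $\Phi_{t,t_0}$ is $e^{LT}$-Lipschitz. This gives (5) with $D=e^{-nLT}$. ∎

### 3.2 Two obstructions

The first result is a periodic counterpart of [6].

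**Proposition 2.** *Let $b$ be a static or periodic CBF with $\mathcal C(t)=\mathcal C$ for all $t$. On $\partial\mathcal C$ the closed-loop field equals a field $X_\partial$ that is independent of $t$, $b$ and $\alpha$. Near any of its zeros $x^*$, $X_\partial$ is tangent to $\partial\mathcal C$. If $x^*$ is asymptotically stable for $X_\partial$ within $\partial\mathcal C$, then it is asymptotically stable for the closed loop.*

*Proof.* On $\partial\mathcal C$ we have $b=\partial_tb=0$. By (2), $\nabla b\neq0$ there, so $\nabla b$ is a positive multiple of $\nabla h$. The CBF constraint thus reads $L_{\bar f}h+L_gh\,v\ge0$, which proves the first claim.

Since $\bar f(x^*)\ne0$, we have $v^\star\ne0$ at $x^*$, and hence $\beta>0$. By periodicity, $\beta>0$ for all $t$ on a fixed neighborhood of $x^*$. There $\dot b=-\alpha(b)$, which gives tangency, and $|b|$ is comparable to $|h|$ uniformly in $t$.

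In local coordinates $(x',h)$ with $x'\in\partial\mathcal C$, we have $\dot x'=X_\partial(x')+O(|h|)$. While the solution remains in the neighborhood, the perturbation is bounded by a constant times $|b|$, which decreases to zero. An asymptotically stable equilibrium is locally input-to-state stable [23], and the last claim follows. ∎

**Corollary 1.** *Let $n\ge2$ and $\dot x=u$. For every safety set as in Assumption 1 and every interior goal, there are $V$, $u_{nom}$ and $\gamma$ satisfying Assumption 1 for which every static or periodic CBF with $\mathcal C(t)\equiv\mathcal C$ has an asymptotically stable undesired equilibrium.*

*Proof.* Pick $x^*\in\partial\mathcal C$. Take an orientation-preserving chart that sends $x^*$ to $e_1$ and, locally, $\mathcal C$ to $\{x_1\ge1\}$. By the disc theorem [24, Chapter 8], its germ extends to a compactly supported diffeomorphism $\Psi$ of $\mathbb R^n$. Since $n\ge2$, we can compose with a compactly supported diffeomorphism that is the identity near $e_1$ to obtain $\Psi(x_g)=0$.

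Take $V=\frac12|\Psi|^2$, $u_{nom}=-\nabla V$ and a linear $\gamma$ of small slope. The point $x^*$ is a nondegenerate local minimum of $V|_{\partial\mathcal C}$, and $\nabla V(x^*)$ points into $\mathcal C$. By (4), near $x^*$ the field $X_\partial$ is $-(1+\mu)$ times the tangential gradient of $V$, with $\mu\ge0$. Proposition 2 applies. ∎

The second obstruction is classical. It shows that "almost" cannot be dropped in general.

**Proposition 3.** *If a time-varying CBF acts in $\Omega$ and every solution starting in $\mathcal C$ at time $0$ converges to $x_g$, then $\mathcal C$ is contractible.*

*Proof.* Choose $\mathcal U$ inside a ball contained in $\mathcal C$. The relatively open sets $\Phi_{t,0}^{-1}(\mathcal U)$ increase with $t$ and cover $\mathcal C$. Hence $\Phi_{T,0}(\mathcal C)\subset\mathcal U$ for some $T$, and the identity of $\mathcal C$ is null-homotopic. ∎

## 4. Construction of time-varying barriers

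All barriers constructed below use $\alpha(b)=b$.

### 4.1 The boundary layer

By Assumption 1 we can fix an arbitrarily small $r_0>0$ such that the layer $\mathcal L=\{0\le h\le r_0\}$ lies in $\Omega$, and $L_gh=0$ implies $L_fh>0$ on $\mathcal L$. This choice depends only on $h$, $\Omega$ and the plant. For fully actuated plants it only requires $\mathcal L\subset\Omega$ and $\nabla h\ne0$ on $\mathcal L$.

Let $v_{in}$ be a large multiple of $L_gh^\top$, cut off away from $\mathcal L$ so that its support meets $\mathcal C$ in a compact subset of $\Omega$. Then $F_{in}=\bar f+gv_{in}$ satisfies $L_{F_{in}}h>\nu$ on $\mathcal L$ for some $\nu>0$. With $\rho_0=e^{\Lambda h}$ and $\Lambda$ large, we also have
$$\operatorname{div}(\rho_0F_{in})>0\quad\text{on }\mathcal L. \tag{6}$$

Fix a smooth concave $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$, $\sigma'>0$ on $(-\infty,1)$, and $\sigma=1$ on $[1,\infty)$. Put $b_r=\sigma(h/r)$ for $0<r\le r_0$.

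A *piece* is a smooth barrier on a compact time interval with three properties:

- it satisfies (2) and $\mathcal C(t)\subset\mathcal C$;
- near each end of the interval it equals some $b_r$;
- at points of $\mathcal C$ outside a compact subset of $\Omega$, $\nabla b=0$ and $\partial_tb+b>0$.

Concatenating pieces with matching ends and infinite total duration gives a time-varying CBF that acts in $\Omega$.

**Lemma 1 (Layer pieces).** *Let $a(t)\ge0$ and $r(t)>0$ be smooth, with $a+r\le r_0$, $\dot a\le\nu$ and $\dot r\le r/2$. Suppose that $a=0$ and $\dot r=0$ near the ends of the interval. Then $b=\sigma((h-a)/r)$ is a piece. The closed-loop speed is bounded by a constant independent of $a$ and $r$.*

*Proof.* Let $\omega=(h-a)/r\ge0$. At $v=v_{in}$, the left side of the CBF constraint is
$$\frac{\sigma'(\omega)}r\,(L_{F_{in}}h-\dot a)+\sigma(\omega)-\omega\sigma'(\omega)\frac{\dot r}r.$$
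Concavity gives $\omega\sigma'(\omega)\le\sigma(\omega)$, so the last two terms sum to at least $\sigma(\omega)/2$. If $\omega<1$, then $x\in\mathcal L$ and the first term is positive. If $\omega\ge1$, the expression equals $1$.

So $v_{in}$ is strictly feasible, which gives (2). The other properties of a piece are immediate. Finally, $|v^\star|^2\le2J(v^\star)\le2J(v_{in})$. ∎

### 4.2 A volume-expanding feedback

We superpose open-loop trajectories to obtain a density function in the sense of [16].

**Lemma 2.** *Let $K_0\subset\mathcal R$ be compact and $\varepsilon>0$. For all small $r>0$ we have $K_0\subset\{h>4r\}$, and there are a smooth $\rho>0$ and a smooth $v$, compactly supported in $\Omega\cap\{h>r\}$, such that $F=\bar f+gv$ and $K=\{h\ge2r\}$ satisfy*
$$L_Fh>\nu\quad\text{on }\{2r\le h\le4r\}, \tag{7}$$
$$\operatorname{div}(\rho F)\ge\mathbf 1_{K_0}+\varepsilon\operatorname{div}(\rho_0F_{in})\quad\text{on }K\setminus\mathcal U. \tag{8}$$

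*Proof.* Cover $K_0$ by finitely many open balls $O_i$ such that one input $v_i:[0,T_i]\to\mathbb R^m$ steers all of $\overline O_i$ as in Definition 3. These trajectories fill a compact subset of $\operatorname{Int}\mathcal C$. It lies in $\{h>4r\}$ for all small $r<r_0/4$.

Choose smooth $\mu_i^0\ge0$, compactly supported in $O_i$, with $\sum_i\mu_i^0\ge1$ on $K_0$. Let $\mu_i(t,\cdot)$ be the density transported along these trajectories, so that
$$\partial_t\mu_i+\operatorname{div}\big(\mu_i(\bar f+gv_i(t))\big)=0,\qquad\mu_i(0,\cdot)=\mu_i^0.$$
Define
$$\rho=\varepsilon\rho_0+\sum_i\int_0^{T_i}\mu_i\,dt,\qquad v=\frac1\rho\Big(\varepsilon\rho_0v_{in}+\sum_i\int_0^{T_i}\mu_iv_i\,dt\Big).$$
Both are smooth. The support of $v$ meets $\mathcal C$ in a compact subset of $\Omega$, and $v=v_{in}$ on $\{0\le h\le4r\}$. This gives (7).

Integrating the transport equations gives
$$\operatorname{div}(\rho F)=\varepsilon\operatorname{div}(\rho_0F_{in})+\sum_i\big(\mu_i^0-\mu_i(T_i,\cdot)\big).$$
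Each $\mu_i(T_i,\cdot)$ is supported in $\mathcal U$, which gives (8). Finally, multiply $v$ by a cutoff supported in $\{h>r\}$ and equal to $1$ near $K$. ∎

### 4.3 Realization of a feedback by barrier pulses

A small uniform error would not preserve the volume expansion in (8), so we need an estimate in Lipschitz norm. The difficulty is that (4) has a kink wherever either constraint becomes active.

In the next lemma $\bar f$ is cut off outside a neighborhood of $\mathcal C$, so that the norms are finite. This changes no trajectory in $\mathcal C$.

**Lemma 3.** *Let $0<r\le r_0/4$ and $K=\{h\ge2r\}$. Let $v$ be smooth and compactly supported in $\Omega_r=\Omega\cap\{h>r\}$. Put $F=\bar f+gv$ and let $\varepsilon>0$.*

*For all small $s>0$ there is a piece of duration $s$, from $b_r$ to $b_r$ and with $\mathcal C(t)\equiv\mathcal C$, whose transition map on $K$ is the restriction of a map $P$ with*
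$$\|P-\mathrm{id}-sF\|\le\varepsilon s. \tag{9}$$
*The same piece satisfies (9), with the same $F$, for every problem close enough to the given one.*

*Proof.* **Step 1: one pulse.** Let $\lambda\ge0$ be smooth and compactly supported in $\Omega_r$. Let $\xi\in\mathbb R^n$ satisfy $g^\top\xi\ne0$ on $\operatorname{supp}\lambda$. Choose a smooth $\psi$, compactly supported in $\Omega_r$, with $\psi(x)=\xi^\top x$ near $\operatorname{supp}\lambda$.

Put $\tau=s^2$ and $I=[\tau/3,2\tau/3]$. Let $\chi:[0,\tau]\to[0,1]$ be smooth, equal to $0$ near the ends and to $1$ near $I$. Let $\kappa$ be smooth and nondecreasing, equal to $0$ before $I$ and to $s$ after $I$. Set
$$\varphi(t,x)=\chi(t)\big(\psi(x)-\kappa(t)\lambda(x)\big).$$

Fix $M_0\ge2+\sup|L_{\bar f}\varphi|$, independently of $s\le1$. For small $\eta>0$ there is a smooth function $M(t)$ such that

- $M=M_0$ on $I$;
- $M\ge M_0+\sup_x|\partial_t\varphi|$ off $I$;
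- $M=1/\eta$ near $0$ and $\tau$;
- $\int_0^\tau M\,dt=\tau/\eta$.

Indeed, the first three conditions can be met with $M\le1/\eta$, and adding a bump off $I$ then gives the fourth. Define
$$b=\sigma(h/r)\,e^{w},\qquad w=\eta\varphi+\int_0^t(\eta M-1)\,dt'. \tag{10}$$
Then $b=b_r$ near both ends, and $\mathcal C(t)\equiv\mathcal C$.

On $\{0\le h\le r\}$ the CBF constraint is $\sigma'(h/r)\dot h/r+\eta M\sigma(h/r)\ge0$, which $v_{in}$ satisfies strictly. On $\{h\ge r\}$, after division by $\eta b$, it becomes
$$\partial_t\varphi+M+L_{\bar f}\varphi+L_g\varphi\,v^\star\ge0.$$
For $t\notin I$, the zero correction satisfies this strictly. For $t\in I$ it has the form $q^\top v^\star\ge\beta$, with
$$q=g^\top\nabla\varphi,\qquad\beta=k\lambda-e,\qquad k=\dot\kappa(t),\qquad e=M_0+L_{\bar f}\varphi\ge2.$$
Off $\operatorname{supp}\lambda$ we have $\beta<0$. On $\operatorname{supp}\lambda$ we have $q=g^\top(\xi-\kappa\nabla\lambda)\ne0$ for small $s$. Thus (10) is a piece.

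In the rest of the proof, $v^\star$ denotes the correction on $\{h\ge r\}$, extended by zero to $\mathbb R^n$. It is supported in $I\times\operatorname{supp}\lambda$.

**Step 2: the effect of a pulse.** Constants $c$ below do not depend on $s$ or $t$. A nonnegative function with bounded second derivatives satisfies $|\nabla\lambda|^2\le c\lambda$. Therefore
$$k|\nabla\lambda|\le c\sqrt k\quad\text{wherever }k\lambda\text{ is below a fixed constant}. \tag{11}$$
Since $\beta_+=k\lambda-\min(k\lambda,e)$, it follows that
$$\|\beta_+-k\lambda\|\le c(1+\sqrt k). \tag{12}$$
Near $\operatorname{supp}\lambda$, the functions $y$ and $z$ in (4) are within $O(s)$, in $C^1$, of their values $y_0,z_0$ at $q=g^\top\xi$. We use two kinds of pulse.

*Case A: $\ell^\top g^\top\xi\ne0$ on $\operatorname{supp}\lambda$.* Put $d=y_0-(\ell^\top y_0)_+z_0$, which is smooth near $\operatorname{supp}\lambda$. For small $s$, $|\ell^\top y|$ is bounded away from zero there.

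Where $\ell^\top y<0$, the second term of (4) vanishes. Where $\ell^\top y>0$,
$$(F_V+\beta_+\ell^\top y)_+=\beta_+\ell^\top y-\min(\beta_+\ell^\top y,-F_V).$$
On the set where the minimum is attained by its first argument, $k\lambda$ is bounded. By (11), the minimum and its gradient are bounded by $c(1+\sqrt k)$ almost everywhere. Hence
$$\|v^\star-k\lambda d\|\le c(1+\sqrt k+sk).$$

*Case B: $\lambda=\zeta(\ell/\vartheta)\bar\lambda$.* Here $\bar\lambda$ and $\xi$ are fixed as in Step 1, and $0<\vartheta\le1$. The cutoff $\zeta:\mathbb R^m\to[0,1]$ equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put $d=y_0$.

For small $s$, the quantities $|z|$ and $|\ell^\top y|$ are $O(|\ell|)$ and have bounded gradients, with constants independent of $\vartheta$. Also $(F_V+\beta_+\ell^\top y)_+\le k\lambda|\ell^\top y|$. By the product rule, the second term of (4) and its gradient are bounded by a constant times
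$$1+k\lambda|\ell|+k|\nabla\lambda||\ell|^2.$$
On $\operatorname{supp}\lambda$ we have $|\ell|\le2\vartheta$ and $|\nabla\lambda|=O(1/\vartheta)$. Together with (12), this gives
$$\|v^\star-k\lambda d\|\le c_0\vartheta k+c(1+\sqrt k+sk),$$
where $c_0$ does not depend on $\vartheta$.

Now $\int_Ik\,dt=s$ and $\int_I\sqrt k\,dt\le\sqrt{\tau s}=s^{3/2}$. In both cases,
$$\int_0^\tau\|v^\star-\dot\kappa\lambda d\|\,dt\le c_0\vartheta s+O(s^{3/2}), \tag{13}$$
and the first term is absent in Case A.

**Step 3: decomposition of $v$.** Let $x_0\in\Omega_r$ with $\ell(x_0)\ne0$, and let $\hat v\in\mathbb R^m$ satisfy $\ell(x_0)^\top\hat v\ne0$. Since $g$ has rank $m$, there is $\xi$ such that, at $x_0$,
$$g^\top\xi=\hat v+p(\ell^\top\hat v)_+\ell.$$
The right side is the gradient at $\hat v$ of the convex function $J$ with $F_V$ replaced by $0$. By (4), the direction $d$ of Case A minimizes this function on the hyperplane $\{v':\xi^\top gv'=1\}$. By homogeneity, $d(x_0)$ is a positive multiple of $\hat v$. Moreover $\ell^\top g^\top\xi$ has the sign of $\ell^\top\hat v$, so Case A applies near $x_0$.

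Apply this to a basis of such vectors $\hat v$ and to their negatives. Near $x_0$ we obtain smooth directions $d_1,\dots,d_{2m}$. The first $m$ form a basis, and $\sum_id_{m+i}=-\sum_ic_id_i$ with smooth $c_i>0$. If $v=\sum_{i\le m}v^id_i$, then
$$v=\sum_{i\le m}(v^i+Bc_i)d_i+B\sum_{i\le m}d_{m+i}.$$
For a large constant $B$, all coefficients are positive near $x_0$. The same construction works for the directions $d=y_0$ of Case B near any point of $\Omega_r$, by taking $g(x_0)^\top\xi=\hat v$.

Using a partition of unity, first write $v=\sum_j\bar\lambda_jd_j$ with directions of Case B, and multiply by $\zeta(\ell/\vartheta)$. The number of these terms and their constants $c_0$ do not depend on $\vartheta$. The remainder $(1-\zeta(\ell/\vartheta))v$ is supported in $\{\ell\ne0\}$, and we decompose it with directions of Case A. The result is a finite sum
$$v=\sum_j\lambda_jd_j,\qquad\lambda_j\ge0.$$

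**Step 4: concatenation.** Run the corresponding pulses in succession, and then keep $b=b_r$ until time $s$. This is possible for small $s$, since each pulse lasts $s^2$. The resulting field is
$$X=\bar f+\sum_j\dot\kappa_j(t)Y_j+R,\qquad Y_j=\lambda_jgd_j.$$
By (13), choosing first $\vartheta$ and then $s$ small gives $\int_0^s\|R\|\,dt\le\varepsilon s/4$.

Since $\int_0^s\|X\|\,dt=O(s)$, the flow $P_t$ of $X$ satisfies $\|P_t-\mathrm{id}\|=O(s)$. Consequently $\|Y\circ P_t-Y\|=O(s)$ for each of the smooth fields $Y=\bar f,Y_j$. Insert this in $P_s=\mathrm{id}+\int_0^sX(t,P_t)\,dt$ and use $\bar f+\sum_jY_j=F$. For small $s$ we get
$$\|P_s-\mathrm{id}-sF\|\le(1+O(s))\,\varepsilon s/4+O(s^2)\le\varepsilon s/2.$$
Trajectories from $K$ move by $O(s)$, so they stay in $\{h>r\}$. They are therefore closed-loop trajectories, and $P=P_s$ satisfies (9).

For a nearby problem, keep the same barrier. Then $e\ge1$, the nonvanishing conditions persist, and $|\ell|\le3\vartheta$ on the supports in Case B. The estimates above therefore hold with locally uniform constants. The field $\bar f+\sum_jY_j$ of the nearby problem is within $\varepsilon/2$ of $F$ in the norm $\|\cdot\|$. This proves the last assertion. ∎

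We call the piece of Lemma 3 a *step*. If $F$ satisfies (7) and $\varepsilon,s$ are small, then
$$P(K)\subset K. \tag{14}$$
Indeed, $h(P(x))\ge h(x)+s(\nu-O(\varepsilon+s))$ on $\{2r\le h\le4r\}$, and all other points of $K$ move by $O(s)$.

## 5. Almost global convergence

### 5.1 Periodic barriers

**Theorem 1.** *Let Assumption 1 hold, and suppose that every state in $\operatorname{Int}\mathcal C$ is steerable. Then there is a periodic CBF acting in $\Omega$, with $\{h\ge r_0\}\subset\mathcal C(t)\subset\mathcal C$, and there are $c_1,c_2>0$ such that*
$$\operatorname{vol}\{x\in\mathcal C(t_0):\Phi_{t,t_0}(x)\notin\mathcal U\}\le c_1e^{-c_2(t-t_0)},\qquad t\ge t_0\ge0.$$
*In particular, it is almost globally convergent. The same CBF has these properties, with a suitable target set, for every problem close enough to the given one.*

*Proof.* Apply Lemma 2 with $K_0=\{h\ge r_0\}$. By (6) and (8), for small $\varepsilon$ there is $c>0$ such that $\operatorname{div}(\rho F)\ge2c\rho$ on $K\setminus\mathcal U$.

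*Fact 1: a step expands weighted volume outside $\mathcal U$.* Apply Lemma 3 with tolerance $\varepsilon'$. Almost everywhere on $K$,
$$\rho(P(x))\det DP(x)=\rho(x)+s\operatorname{div}(\rho F)(x)+O(\varepsilon's+s^2).$$
Fix $\varepsilon'$ and $s$ so small that (14) holds and the right side is at least $(1+cs)\rho$ on $K\setminus\mathcal U$. Since $P$ is injective and Lipschitz, the area formula gives
$$\int_{P(A)}\rho\ge(1+cs)\int_A\rho\qquad\text{for measurable }A\subset K\setminus\mathcal U.$$

*Fact 2: a layer piece maps $\mathcal C$ into $\operatorname{Int}K$.* In Lemma 1 keep $r$ constant and raise $a$ slowly from $0$ to $3r$. All states are then in $\{h\ge3r\}$. Return $a$ to $0$ so quickly that they remain in $\{h>2r\}$. This is possible because the speed bound does not depend on $a$. Let $S$ be the transition map of this piece and $D$ its constant in (5).

One period consists of this layer piece followed by $N$ steps. The period map is $Q=P^N\circ S$. Suppose that $A\subset\mathcal C$ is measurable and $Q(A)\cap\mathcal U=\emptyset$. Since $\mathcal U$ is forward invariant, all the sets $P^j(S(A))$, $j\le N$, lie in $K\setminus\mathcal U$. For large $N$,
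$$\operatorname{vol}Q(A)\ge\frac{\min_K\rho}{\max_K\rho}(1+cs)^ND\operatorname{vol}A\ge2\operatorname{vol}A.$$
Iterating and using $Q(\mathcal C)\subset\mathcal C$, we obtain
$$\operatorname{vol}\{x\in\mathcal C:Q^k(x)\notin\mathcal U\}\le2^{-k}\operatorname{vol}\mathcal C. \tag{15}$$
For other initial times, apply (5) up to the start of the next period.

For nearby problems, (2) and $S(\mathcal C)\subset\operatorname{Int}K$ persist by compactness and continuity. The constant $D$ is locally uniform, and (9) persists by Lemma 3. A nearby problem also has a target set containing $\mathcal U$. Hence (15) holds for it with that target set. ∎

**Remark 1.** Take $\Omega=\{x\in\mathcal C:V(x)>c'\}$ with $0<c'<\min_{\partial\mathcal C}V$. A state is then steerable exactly when some input drives it to $x_g$ within $\operatorname{Int}\mathcal C$, since one can switch to $u_{nom}$ at a level of $V$ slightly above $c'$. A periodic CBF therefore exists whenever the safe stabilization task is solvable in open loop from every interior state. This includes underactuated systems with drift.

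### 5.2 A necessary and sufficient condition

**Theorem 2.** *Let Assumption 1 hold. An almost globally convergent time-varying CBF acting in $\Omega$ exists if and only if almost every state in $\mathcal C$ is steerable. In that case it can be chosen with $\mathcal C(t)=\mathcal C$ for all $t$.*

*Proof.* *Necessity.* A solution starting in $\operatorname{Int}\mathcal C$ at time $0$ keeps $b>0$, so it stays in $\operatorname{Int}\mathcal C$. If it converges to $x_g$, the input $t\mapsto v^\star(t,x(t))$ meets Definition 3.

*Sufficiency.* We first prove a claim. For any $\bar r\in(0,r_0]$ and $\varepsilon_0>0$, there is a piece starting at $b_{\bar r}$, with $\mathcal C(t)\equiv\mathcal C$, that maps all of $\mathcal C$ except a set of volume $\varepsilon_0$ into $\mathcal U$.

Choose a compact $K_0\subset\mathcal R$ with $\operatorname{vol}(\mathcal C\setminus K_0)<\varepsilon_0/2$. Apply Lemma 2 with $r\le\bar r$. By (7), $K$ is forward invariant under $F$.

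Let $A$ be the compact set of points of $K$ whose $F$-orbit never meets $\mathcal U$. The flow maps $A$ into itself, so the integral of $\rho$ over the image of $A$ is at most $\int_A\rho$. Differentiating at time $0$ gives $\int_A\operatorname{div}(\rho F)\le0$. By (8),
$$\operatorname{vol}(A\cap K_0)\le\varepsilon\int_{\mathcal C}|\operatorname{div}(\rho_0F_{in})|,$$
which is less than $\varepsilon_0/2$ for small $\varepsilon$.

Pick a compact $K_1\subset K_0\setminus A$ with $\operatorname{vol}(\mathcal C\setminus K_1)<\varepsilon_0$. Since $\mathcal U$ is open and forward invariant under $F$, the flow maps $K_1$ into $\mathcal U$ at some time $T\ge1$.

By (9), (14) and the discrete Gronwall inequality, $\lceil T/s\rceil$ steps with tolerance $\varepsilon'$ approximate this flow on $K$ with error $O(\varepsilon'+s)$. For small $\varepsilon'$ and $s$ they map a neighborhood of $K_1$ into $\mathcal U$. Precede them by a layer piece with $a=0$ that lowers $\bar r$ to $r$. By the speed bound of Lemma 1, this can be done so quickly that $K_1$ stays in that neighborhood. The claim follows.

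Now concatenate such pieces. If the first $k$ have constant $D_k$ in (5), choose the next with $\varepsilon_0=2^{-k}D_k$. For any $t_0$ and all large $k$, the set of states in $\mathcal C(t_0)$ that never reach $\mathcal U$ has volume at most $2^{-k}$. It is therefore null. ∎

**Remark 2.** The barrier in Theorem 2 never moves the boundary. This does not contradict Proposition 2, because it need not be periodic. Conversely, Proposition 2 shows that the boundary motion in Theorem 1 is necessary whenever the static design has an asymptotically stable undesired equilibrium.

### 5.3 One barrier for all Lyapunov functions

For fully actuated systems, steerability is automatic. The argument is a version of boundary following [20].

**Proposition 4.** *If $m=n$ and $\mathcal C$ is connected, then every state in $\operatorname{Int}\mathcal C$ is steerable, for every choice of $\Omega$.*

*Proof.* The field $F_{in}$ carries $\{0<h\le r_0\}$ into $K_0=\{h\ge r_0\}$ within $\Omega$. It thus suffices to show $K_0\subset\mathcal R$. Otherwise, let $x$ minimize $V$ on the compact set $K_0\setminus\mathcal R$. Then $x\ne x_g$. We show that the nominal trajectory from $x$ lies in $\{h>r_0\}$ for small $t>0$. Since $V$ decreases along it, it then enters $\mathcal R$, and so $x\in\mathcal R$, a contradiction.

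This is clear if $h(x)>r_0$. Otherwise let $\Sigma$ be the component of $\{h=r_0\}$ containing $x$. It is a compact hypersurface in $\Omega$. Since $g$ is invertible, every smooth path in $\Sigma$ is a trajectory. No point of $\Sigma$ is therefore steerable, and $x$ minimizes $V$ on $\Sigma$.

By the Jordan–Brouwer theorem, $\Sigma$ separates $\mathbb R^n$ into two components, one on each side of it. The set $\{h>r_0\}$ is connected, because $\mathcal C$ is connected and $\nabla h\ne0$ on $\mathcal L$. It lies in one component $W$, and $x_g\in W$.

For $t>0$ the nominal trajectory from $x$ has $V<V(x)$, so it misses $\Sigma$. It converges to $x_g$, so it lies in $W$. For small $t>0$ this means $h>r_0$. ∎

**Theorem 3.** *Fix $h$ and $\Omega$. Let $\Theta$ be any family of problems, each satisfying Assumption 1, with its goal outside $\overline\Omega$ and all interior states steerable. Suppose that either all problems have the same plant $(f,g)$, or all are fully actuated. Then there is a single function $b$ that, for every $\theta\in\Theta$, is an almost globally convergent time-varying CBF acting in $\Omega$.*

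*Proof.* *Fact 1: a piece for one problem in $\Theta$ is a piece for all.* Condition (2) involves only the plant. For fully actuated plants it reads $\nabla b=0\Rightarrow\partial_tb+b>0$, which does not involve the plant either. The number $r_0$ can likewise be chosen in common.

*Fact 2: countably many periodic barriers suffice.* By the proof of Theorem 1, each $\theta\in\Theta$ has a neighborhood on which one periodic barrier satisfies (15). The space of problems is separable and metrizable. Hence countably many of these neighborhoods $\mathcal N_1,\mathcal N_2,\dots$ cover $\Theta$. Denote their barriers by $b^1,b^2,\dots$.

*Fact 3: (5) is uniform on bounded subfamilies.* Let $\Theta_k$ consist of the problems for which $p$ and the norms in Proposition 1 are at most $k$. In the fully actuated case, require also $|g^{-1}|\le k$ on $\mathcal C$. These sets increase and exhaust $\Theta$.

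For a given piece, the values of $(q,\beta)$ over all $\theta\in\Theta_k$ lie in one compact subset of $\mathcal D$. For a common plant, take
$$\big\{(L_gb^\top,\ -\partial_tb-b-L_fb-L_gb\,u):\ x\in\mathcal C(t),\ |u|\le k\big\}.$$
For fully actuated plants, take
$$\big\{(G^\top\nabla b,\ -\partial_tb-b-\nabla b^\top Z):\ x\in\mathcal C(t),\ |G|,|G^{-1}|\le k,\ |Z|\le k+k^2\big\}.$$
Both sets are compact, and they lie in $\mathcal D$ by (2). Proposition 1 gives a common constant in (5).

Choose a sequence $j(k)$ that takes every index infinitely often. We build $b$ in stages, starting from $b_{r_0}$. Stage $k$ begins with a layer piece with $a=0$, of duration at least $1$, that changes $r$ to the value used by $b^{j(k)}$. Let $T_k$ be the time at which this piece ends. Let $D_k$ be a constant in (5) for $[0,T_k]$, common to $\Theta_k$. Complete the stage with $n_k$ periods of $b^{j(k)}$, where
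$$2^{-n_k}\operatorname{vol}\mathcal C\le D_k/k.$$
By Fact 1, the result is a time-varying CBF acting in $\Omega$ for every $\theta\in\Theta$.

Fix $\theta\in\Theta$ and $t_0\ge0$, and choose $j$ with $\theta\in\mathcal N_j$. Let $B\subset\mathcal C(t_0)$ be the set of states that do not converge to the goal. There are infinitely many $k$ with $j(k)=j$, $\theta\in\Theta_k$ and $T_k\ge t_0$. For each of them, (5) and (15) give
$$D_k\operatorname{vol}B\le\operatorname{vol}\Phi_{T_k,t_0}(B)\le2^{-n_k}\operatorname{vol}\mathcal C\le D_k/k.$$
Hence $\operatorname{vol}B=0$. ∎

**Corollary 2.** *Let $\mathcal C=\{h\ge0\}$ be compact and connected, with $h$ smooth and $\nabla h\ne0$ on $\{h=0\}$, and let $\varepsilon>0$. There is a smooth $b(t,x)$, depending only on $h$ and $\varepsilon$, with the following property. For every fully actuated problem satisfying Assumption 1 whose goal is at distance greater than $\varepsilon$ from $\partial\mathcal C$, the program (3) with $\alpha(b)=b$ is feasible on $\mathcal C(t)$, its solution is locally Lipschitz, and:*

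1. *every solution starting in $\mathcal C$ at time $0$ remains in $\mathcal C$;*
2. *$u=u_{nom}$ at distance at least $\varepsilon$ from $\partial\mathcal C$;*
3. *the goal is uniformly asymptotically stable;*
4. *almost every solution converges to the goal.*

*Proof.* Take $\Omega=\{x\in\mathcal C:\operatorname{dist}(x,\partial\mathcal C)<\varepsilon\}$. Apply Propositions 1 and 4 and Theorem 3. ∎

**Example 1.** Consider $\dot x=u$ in the plane, with the circular obstacle of [3] inside a disc-shaped workspace:
$$h=\big(|x-(0,4)|^2-4\big)\big(100-|x|^2\big).$$
Let $V=2x_1^2+\frac12x_2^2$, $u_{nom}=-\nabla V$ and $\gamma(V)=V$. Along the circle $(2\sin\phi,\,4+2\cos\phi)$ we have $V=18+2\phi^2+O(\phi^4)$, and $\nabla V(0,6)$ points into $\mathcal C$.

As in Corollary 1, $(0,6)$ is asymptotically stable for every $p$ and every static CBF of this set. By Proposition 4 and Theorem 1, for each $p$ a periodic CBF acting arbitrarily close to $\partial\mathcal C$ makes almost every solution converge to the origin. By Proposition 3, some exceptional solutions must remain.

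**Remark 3.** The pulses in Lemma 3 are short and have large amplitude. In Theorem 1 the input is bounded, but we give no a priori bound on it. The barrier of Theorem 3 comes from a covering argument and has no convergence rate. The results determine what barrier design can achieve, and they are not proposed as efficient implementations.

Three questions remain open: whether these results hold under prescribed input bounds, whether they extend to unbounded safety sets, and whether one periodic barrier can serve a whole compact family of problems.

## 6. Conclusion

For smooth control-affine systems with unconstrained inputs on compact safety sets satisfying Assumption 1, we have characterized when time variation of the barrier makes the CLF-CBF quadratic program of [3] almost globally convergent. The only obstruction is open-loop steerability, and a periodic barrier suffices when every interior state is steerable. For fully actuated systems on a connected safety set, the barrier can be designed once, without knowledge of the plant or the CLF, and it then serves every goal outside an arbitrarily thin boundary layer.
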